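# Sharp Lagrangian Duality Bounds in Set-valued Vector Optimization via Partial Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Lagrangian duality for nonconvex set-valued problems with $m$ objectives when $k$ coordinates of the perturbation carry only a matrix multiplier, so that the valley-at-zero condition is not available. We assume that the perturbation map is lower semicontinuous at the origin and satisfies a lower growth bound. For nonnegative objectives and $k<m$, we prove that the dual problem determines the primal value set within the factor $\lceil m/(m-k)\rceil$. If the upper image of the unperturbed problem is a union of $J$ convex upper sets, the factor is $\lceil\min\{J,m\}/(m-k)\rceil$, so there is no gap when $J+k\le m$. These factors are optimal for all $k<m$ and all $J$, and no finite factor is valid for $k\ge m$. Under an additional local condition we obtain dual attainment and exact penalization, which contain the valley-at-zero theorem as the case $k=0$. We also describe the cluster points of sub-optimal paths.

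**Keywords** Nonconvex set-valued vector optimization; partial augmentation; abstract subdifferential; duality gap; exact penalization; sub-optimal path.

**2000 MR Subject Classification** 90C29; 90C30; 90C46

## 1 Introduction

The usual way to remove the duality gap of a nonconvex problem is to augment its Lagrangian. Rockafellar and Wets [16] built the scalar theory on convex augmenting functions, and Rubinov, Huang and Yang [17] characterized the absence of a gap by lower semicontinuity of the perturbation function. Burachik and Rubinov [5], Burachik, Iusem and Melo [4] and Dolgopolik [7] worked with a valley at zero, which means that the penalty diverges uniformly outside each neighborhood of the origin. Huang and Yang [11] treated vector problems, and Huy and Kim [12] treated set-valued problems under semicontinuity and lower boundedness. Chai, Liu and Wang [6] admitted general vector-valued couplings. From a valley at zero, dual feasibility and a local support condition, they derived abstract subdifferentiability and hence strong duality ([6], Theorems 2.9 and 3.2). More recently, García-Castaño and Melguizo-Padial [9] used processes as multipliers for nonconvex set-valued problems.

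Without augmentation, the classical duality theorems assume convexity (see Tanino [18]). For multiobjective integer programs, however, Dunbar, Sinha and Schaefer [8] and Brun et al. [3] found that matrix multipliers can give better bounds than the convex hull relaxation.

Here we determine how much of the duality theorem of [6] survives when the valley condition is dropped along $k$ coordinates. The mechanism has no scalar counterpart: adding $tg(x)$ to one objective and $-tg(x)$ to another raises one of them by $t|g(x)|$. Let $U$ and $D$ be the sets of points on or above the primal and dual value sets. For nonnegative objectives and $k<m$, under lower semicontinuity and a lower growth bound, our main result (Theorem 4.2) is the optimal estimate

$$U\subset D\subset \nu^{-1}U,\qquad \nu=\Big\lceil \frac{\min\{J,m\}}{m-k}\Big\rceil .$$

Here $U$ is a union of $J\le\infty$ convex upper sets, and no convexity in the perturbation variable is required. The case $k=0$ is the known zero-gap theorem, and the factor is at most $2$ whenever $k\le m/2$.

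We also identify the sets $U$, bounded below, for which the gap vanishes under every admissible parameterization, and we extend the attainment theorem of [6] to $k\ge1$. For $k\ge1$ our growth bound is stronger than the dual feasibility used in [6]. An exponential rescaling of the objectives removes this bound for the usual couplings and makes the gap arbitrarily small whenever $k<m$.

Section 2 sets up the duality scheme. Section 3 treats zero duality gap, strong duality and exact penalization. Section 4 proves the sharp estimate, and Section 5 deals with sub-optimal paths.

## 2 Preliminaries

Let $K=R^m_+$, let $e_1,\dots,e_m$ be the unit vectors, and let $e=(1,\dots,1)$. The Euclidean norm is $|\cdot|$. We write $u\le v$ if $v-u\in K$, and $u<v$ if $v-u\in\operatorname{int}K$. For $M\subset R^m$ put $M^\uparrow=\operatorname{cl}(M+K)$. Then $\operatorname{int}M^\uparrow=M+\operatorname{int}K$, and

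$$p\in M^\uparrow\iff p+\varepsilon e\in M+K\ \text{ for all }\varepsilon>0. \tag{2.1}$$

We call $Q$ an *upper set* if $Q=Q^\uparrow$. In particular, upper sets are closed.

**Definition 2.1** ([18]). *The weak infimum, supremum and maximum of $M\subset R^m$ are*

$$\inf M=M^\uparrow\setminus(M+\operatorname{int}K)=\operatorname{bd}M^\uparrow,\qquad \sup M=-\inf(-M),\qquad \max M=M\cap\sup M .$$

We record only the finite points of these sets, and we represent the value $+\infty$ of a map by the empty set.

Let $X$ and $Z$ be Hausdorff spaces, let $0\in Z$ be a base point, and let $Y$ be a nonempty set. For $F:X\rightrightarrows R^m$ consider

$$(\mathrm P)\qquad \inf F(X).$$

Its *upper image* is $U=F(X)^\uparrow$, and we assume $\emptyset\ne U\ne R^m$. Let $\phi:X\times Z\rightrightarrows R^m$ satisfy $\phi(x,0)=F(x)$, and put

$$\Phi(z)=\bigcup_{x\in X}\phi(x,z),\qquad H(z)=\inf\Phi(z).$$

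Thus $\inf P=H(0)=\operatorname{bd}U$. We write $x\in\operatorname{Argmin}F$ if $F(x)\cap H(0)\neq\emptyset$.

Fix an integer $k\ge0$ and maps $\pi:Z\to R^k$ and $\rho:Z\times Y\times R_+\to R^m$. Throughout we assume

$(C_1)$ $\pi(0)=0$, and $\rho(0,y,r)=0$ for all $(y,r)$.

Our coupling is $\rho(z,y,r)+T\pi(z)$, where $T$ ranges over all of $R^{m\times k}$. For $k=0$ the second term is absent. The Lagrangian and the dual map are

$$L(x,T,y,r)=\inf\bigcup_{z\in Z}\big(\phi(x,z)-\rho(z,y,r)-T\pi(z)\big),\qquad \psi(T,y,r)=\inf M(T,y,r),$$

where

$$M(T,y,r)=\bigcup_{z\in Z}\big(\Phi(z)-\rho(z,y,r)-T\pi(z)\big).$$

The dual problem is

$$(\mathrm P^*)\qquad \sup W,\qquad W=\bigcup_{T,y,r}\psi(T,y,r).$$

We write $\sup P^*=\sup W$, $\max P^*=\max W$ and

$$D=\bigcap_{T,y,r}M(T,y,r)^\uparrow .$$

This is the scheme of [6] with multiplier $(T,y)$. In accordance with ([6], Proposition 2.8), we call $(T,y,r)$ an *abstract subgradient* of $H$ at $(0,\lambda)$, where $\lambda\in H(0)$, if $\lambda\in\psi(T,y,r)$.

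**Proposition 2.1.** *(i) $U\subset D$ and $\sup P^*=\operatorname{bd}D$. Moreover, $\inf P=\sup P^*$ if and only if $D=U$.*

*(ii) A point $\lambda\in H(0)$ belongs to $\psi(T,y,r)$ if and only if no $v\in M(T,y,r)$ satisfies $v<\lambda$. In that case $\lambda\in\max P^*$, and $\lambda\in L(x,T,y,r)$ whenever $\lambda\in F(x)$.*

*Proof.* By $(C_1)$, $F(X)\subset M(T,y,r)$, so $U\subset D$. Every nonempty upper set $Q$ satisfies

$$\operatorname{bd}Q-\operatorname{int}K=R^m\setminus Q. \tag{2.2}$$

Indeed, if $p\notin Q$, then $p+te\in\operatorname{bd}Q$ for some $t>0$. If $p\in Q$, then $p+\operatorname{int}K\subset\operatorname{int}Q$.

It follows that $W-\operatorname{int}K=R^m\setminus D$, and $\sup W$ is the boundary of this open set. By (2.2), a nonempty upper set is determined by its boundary. This proves (i).

The equivalence in (ii) holds because $\lambda\in U\subset M(T,y,r)^\uparrow$. If $\lambda\in\psi(T,y,r)$, then $\lambda\in W\cap(D\setminus\operatorname{int}D)=\max P^*$. If also $\lambda\in F(x)$, then the union defining $L(x,T,y,r)$ contains $\lambda$ and is contained in $M(T,y,r)$. This gives the last claim. □

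Fix $(\bar y,\bar r)\in Y\times R_+$ and put

$$G(z)=\Phi(z)-\rho(z,\bar y,\bar r),\qquad \Delta_r(z)=\rho(z,\bar y,\bar r)-\rho(z,\bar y,r).$$

The elements of $M(T,\bar y,r)$ are the vectors $v+\Delta_r(z)-T\pi(z)$ with $v\in G(z)$. We shall use the following conditions.

$(C_2^k)$ $\Delta_r(z)\ge0$ for all $z$ and all $r\ge\bar r$. For each neighborhood $V$ of $0$ there is $\delta>0$ such that

$$\inf\{\min_i\Delta_r(z)_i:\ z\notin V,\ |\pi(z)|\le\delta\}\to+\infty\quad(r\to\infty),$$

where the infimum of an empty set of real numbers is $+\infty$.

(B) There is $\gamma\ge0$ such that, for all $z\in Z$ and $v\in G(z)$,

$$v\ge-\gamma(1+|\pi(z)|)e. \tag{2.3}$$

If $k=0$, we require only $\max_iv_i\ge-\gamma$ in place of (2.3).

(LSC) For each $p\notin U$ there is a neighborhood $V$ of $0$ with $G(z)\cap(p-K)=\emptyset$ for all $z\in V$.

(S) $G(z)\subset U$ for all $z$ in some neighborhood of $0$.

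**Remark 2.2.** Let $k=0$. Then $(C_2^0)$ is the consequence of the valley condition recorded in ([6], Remark 2.6), and (B) is dual feasibility of $(\bar y,\bar r)$. By (2.2), (S) is the local hypothesis of ([6], Theorem 2.9). For every $k$, (S) implies (LSC).

The model for $k\ge1$ is

$$Z=R^k\times R^l,\qquad \pi(s,z')=s,\qquad \rho((s,z'),y,r)=(\langle y,z'\rangle-r|z'|^2)e .$$

It satisfies $(C_2^k)$ but has no valley at zero. For the problem of minimizing $f(x)$ subject to $g(x)=0$, take $\phi(x,z)=\{f(x)\}$ if $g(x)=z$, and $\phi(x,z)=\emptyset$ otherwise. When $l=0$, this gives the ordinary Lagrangian $f-Tg$. If $X$ is compact and $f,g$ are continuous, then (B) and (LSC) hold with $(\bar y,\bar r)=(0,0)$.

**Definition 2.2.** *Let $\mathcal E_k$ be the family of $k$-dimensional subspaces $E\subset R^m$ with $E\cap K=\{0\}$. The $k$-hull of an upper set $Q$ is*

$$Q^{[k]}=\bigcap_{E\in\mathcal E_k}(Q+E).$$

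Thus $Q^{[0]}=Q$, while $\mathcal E_k=\emptyset$ and $Q^{[k]}=R^m$ for $k\ge m$. Separation by flats of a fixed dimension is a classical generalization of convexity (see Reshetnyak [15]). We have adapted it to the order.

**Lemma 2.3.** *Let $Q=Q_1\cup\dots\cup Q_J$, where the $Q_j$ are nonempty convex upper sets bounded below and $1\le J\le m-k$.*

*(i) $Q^{[k]}=Q$.*

*(ii) If $\lambda\in Q$ and $\operatorname{cl}\operatorname{cone}(Q-\lambda)\cap(-K)=\{0\}$, then $(\lambda+E)\cap\operatorname{int}Q=\emptyset$ for some $E\in\mathcal E_k$.*

*Proof.* (i) Let $p\notin Q$. Strict separation gives $w^j\in K$ with $\langle w^j,p\rangle<\inf_{a\in Q_j}\langle w^j,a\rangle$. Since $Q_j$ is bounded below, the inequality survives the addition of a small positive multiple of $e$ to $w^j$. So we may assume $w^j>0$.

As $J\le m-k$, some $k$-dimensional subspace $E$ is orthogonal to all the $w^j$. Then $E\in\mathcal E_k$ and $p\notin Q+E$. The inclusion $Q\subset Q^{[k]}$ is obvious.

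(ii) Separate the closed convex cone $\operatorname{cl}\operatorname{cone}(Q_j-\lambda)$ strictly from $-\operatorname{conv}\{e_1,\dots,e_m\}$. This gives $w^j>0$ with $\langle w^j,a-\lambda\rangle\ge0$ for $a\in Q_j$. Choose $E$ as in (i). Then $\lambda+E$ misses every set $Q_j+\operatorname{int}K$, and the union of these sets is $\operatorname{int}Q$. □

The next lemma takes over the role of the valley condition.

**Lemma 2.4.** *Assume $(C_2^k)$ and (B). Let $E\in\mathcal E_k$, let $S\in R^{m\times k}$ have range $E$, and let $\bar T\in R^{m\times k}$ and $N\ge0$. There is $\alpha\ge0$ with the following property. For every neighborhood $V$ of $0$ there are $t_0>0$ and $r_0\ge\bar r$ such that the relations*

$$t\ge t_0,\quad r\ge r_0,\quad v\in G(z),\quad v+\Delta_r(z)-(\bar T+tS)\pi(z)\le Ne \tag{2.4}$$

*imply $t|\pi(z)|\le\alpha$ and $z\in V$.*

*Proof.* Let $k\ge1$. For $s\ne0$ we have $Ss\notin K$. By compactness of the unit sphere, there is $\kappa>0$ with $\max_i(-Ss)_i\ge\kappa|s|$ for all $s$. Put $\gamma'=\gamma+\|\bar T\|$. From (2.3), (2.4) and $\Delta_r\ge0$ we get

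$$t\kappa|\pi(z)|\le N+\gamma+\gamma'|\pi(z)|.$$

Hence $t|\pi(z)|\le\alpha:=2(N+\gamma)/\kappa$ once $t\ge2\gamma'/\kappa$.

Given $V$, take $\delta$ from $(C_2^k)$ and require also $t\ge\alpha/\delta$. Then $|\pi(z)|\le\delta$. At an index $i$ with $(-S\pi(z))_i\ge0$, (2.4) gives

$$\Delta_r(z)_i\le N+\gamma+\gamma'\delta .$$

By $(C_2^k)$, this forces $z\in V$ for all $r$ beyond a threshold independent of $t$, $z$ and $v$.

If $k=0$, take $\alpha=0$ and an index with $v_i\ge-\gamma$. Then $\Delta_r(z)_i\le N+\gamma$, and we conclude in the same way. □

## 3 Duality and Exact Penalty Representation

We first bound the dual value by a set that depends only on the unperturbed problem.

**Theorem 3.1.** *Assume $(C_2^k)$, (B) and (LSC). Then*

$$U\subset D\subset U^{[k]} .$$

*In particular, $\inf P=\sup P^*$ if $U^{[k]}=U$.*

*Proof.* Let $p\notin U+E$ for some $E\in\mathcal E_k$. We show that $p\notin D$. Choose $S$ with range $E$, and take $\alpha$ from Lemma 2.4 for $\bar T=0$ and $N=|p|+1$.

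The compact set $A=\{p+Ss:|s|\le\alpha\}$ misses the closed set $U$. Hence $(A+2\varepsilon e)\cap U=\emptyset$ for some $\varepsilon\in(0,1)$. Cover $A+\varepsilon e$ by finitely many sets $q-\operatorname{int}K$ with $q\in A+2\varepsilon e$, and apply (LSC) to these points $q$. We obtain a neighborhood $V$ of $0$ such that

$$G(z)\cap(A+\varepsilon e-K)=\emptyset\qquad\text{for all }z\in V. \tag{3.1}$$

Take $t$ and $r$ as in Lemma 2.4 for this $V$. Suppose that

$$v+\Delta_r(z)-tS\pi(z)\le p+\varepsilon e$$

for some $z$ and $v\in G(z)$. The lemma gives $z\in V$ and $p+tS\pi(z)\in A$. Since $\Delta_r(z)\ge0$, we get $v\in A+\varepsilon e-K$, contrary to (3.1). By (2.1), $p\notin M(tS,\bar y,r)^\uparrow$. □

**Remark 3.2.** As in the scalar case [17], (LSC) is necessary for $D=U$ when $\pi$ and all the maps $\rho(\cdot,y,r)$ are continuous at $0$. Indeed, if $p\notin D$, then $p+\varepsilon e\notin M(T,y,r)+K$ for some $\varepsilon>0$ and $(T,y,r)$. For $z$ near $0$ we have $\rho(z,\bar y,\bar r)-\rho(z,y,r)-T\pi(z)\le\varepsilon e$, so no $v\in G(z)$ satisfies $v\le p$.

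We turn to attainment.

**Theorem 3.3** (Strong duality). *Assume $(C_2^k)$ and (B), and let $\Lambda\subset H(0)$ be bounded. Suppose that there are $E\in\mathcal E_k$, $\bar T\in R^{m\times k}$, $C\ge0$ and a neighborhood $V$ of $0$ such that*

$$v-\bar T\pi(z)<\lambda+u\quad\Longrightarrow\quad |u|<C|\pi(z)| \tag{3.2}$$

*for all $\lambda\in\Lambda$, $z\in V$, $v\in G(z)$ and $u\in E$. Let $S\in R^{m\times k}$ have range $E$. Then, for all sufficiently large $t$ and $r$,*

*(i) $\Lambda\subset\psi(\bar T+tS,\bar y,r)\cap\max P^*$;*

*(ii) every $x$ with $F(x)\cap\Lambda\ne\emptyset$ minimizes the Lagrangian, in the sense that $L(x,\bar T+tS,\bar y,r)$ meets $\psi(\bar T+tS,\bar y,r)$.*

*Proof.* Choose $N\ge0$ with $\lambda\le Ne$ for all $\lambda\in\Lambda$. Take $t,r$ so large that Lemma 2.4 applies to $V$ and $|tSs|\ge C|s|$ for all $s\in R^k$. The latter is possible because $S$ is injective. Suppose that

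$$v+\Delta_r(z)-(\bar T+tS)\pi(z)<\lambda$$

for some $\lambda\in\Lambda$, $z\in Z$ and $v\in G(z)$. Then $z\in V$, and the premise of (3.2) holds with $u=tS\pi(z)$. But $|u|\ge C|\pi(z)|$, a contradiction. Both assertions now follow from Proposition 2.1(ii). □

Assertions (i) and (ii) are the exact penalty representation of ([6], Definition 3.1), restricted to $\Lambda$.

**Corollary 3.4.** *Assume $(C_2^k)$, (B) and (S). Then $H$ has an abstract subgradient at $(0,\lambda)$ for every $\lambda\in H(0)$ such that*

$$(\lambda+E)\cap\operatorname{int}U=\emptyset\quad\text{for some }E\in\mathcal E_k. \tag{3.3}$$

*In particular:*

*(i) If $k=0$, this applies to every $\lambda\in H(0)$, and $H(0)=\max P^*$.*

*(ii) If $k\ge1$ and $U$ is a union of at most $m-k$ convex upper sets, then $H(0)=\sup P^*$. Moreover, $\max P^*$ contains every $\lambda\in H(0)$ that is properly minimal, that is, satisfies $\operatorname{cl}\operatorname{cone}(U-\lambda)\cap(-K)=\{0\}$.*

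*Proof.* Take $\Lambda=\{\lambda\}$, $\bar T=0$ and $V$ from (S). If $v\in U$ and $v<\lambda+u$, then $\lambda+u\in\operatorname{int}U$. So the premise of (3.2) never holds, and Theorem 3.3 applies. The special cases follow from Theorem 3.1 and Lemma 2.3. In (ii), $U$ is bounded below by (2.3) at $z=0$. □

Part (i) is the strong duality result given by Theorems 2.9 and 3.2 of [6]. The following example lies outside the scope of that result.

**Example 1.** Let $X=[-1,1]^2$, and minimize

$$f(x)=(x_1+x_1^2-x_2^2,\ -x_1+x_1^2-x_2^2)\qquad\text{s.t. }x_2=0 .$$

Use the ordinary Lagrangian, so that $m=2$, $k=1$ and $\rho=0$. Both the valley condition and (S) fail. For every $w\ge0$ with $w_1+w_2=1$, the scalar problem with objective $\langle w,f\rangle$ has Lagrangian duality gap $1$. Nevertheless $U$ is convex, so the vector problem has no gap.

For $\lambda=0$ and $u=(\tau,-\tau)$, the inequality $f(x)<u$ reads $|x_1-\tau|<x_2^2-x_1^2$. It implies $|x_1|<|x_2|$ and hence $|\tau|<2|x_2|$. Thus (3.2) holds with $\bar T=0$ and $C=3$, and $0\in\max P^*$.

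We next show that neither the hull in Theorem 3.1 nor condition (3.3) can be improved.

**Theorem 3.5.** *Let $k\ge1$ and $F(X)\subset b+K$. Take $Z=R^k$, $\pi(z)=z$, $\rho=0$ and*

$$\phi(x,z)=\begin{cases}F(x),&|z|<1,\\ F(x)\cup\{b\},&|z|=1,\\ \emptyset,&|z|>1.\end{cases} \tag{3.4}$$

*Then $(C_2^k)$, (B) and (S) hold, and:*

*(i) $D=U^{[k]}$ if $k<m$, and $D=b+K$ if $k\ge m$.*

*(ii) If $U\subset b+\operatorname{int}K$ and $\lambda\in H(0)$, then $H$ has an abstract subgradient at $(0,\lambda)$ if and only if (3.3) holds.*

*Proof.* The three conditions are immediate. Translate so that $b=0$, and write $M(T)$ for $M(T,y,r)$. We claim that, for $p\in K$,

$$p\notin M(T)+K\quad\Longrightarrow\quad E:=T(R^k)\in\mathcal E_k\ \text{ and }\ p\notin F(X)+K+E. \tag{3.5}$$

For a unit vector $s$ we have $-Ts\in M(T)$, so $Ts\ge-p$ is impossible. In particular $Ts\notin K$ for $s\neq0$, and therefore $E\in\mathcal E_k$.

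Suppose that $a\le p+Ts$ with $a\in F(X)$ and $s\in R^k$. Then $Ts\ge-p$. If $|s|\ge1$, we get $T(s/|s|)\ge-p$, which was just excluded. If $|s|<1$, then $a-Ts\in M(T)$ and $a-Ts\le p$, again a contradiction. This proves (3.5).

(i) Let $p\in K\setminus D$. Then $p+\varepsilon e\notin M(T)+K$ for some $T$ and $\varepsilon>0$. By (3.5) and (2.1), $p\notin U+E$. Hence $U^{[k]}\cap K\subset D$. Conversely, $D\subset M(0)^\uparrow=K$, and $D\subset U^{[k]}$ by Theorem 3.1. Thus $D=U^{[k]}\cap K$.

If $k<m$, then $U^{[k]}\subset K^{[k]}=K$ by Lemma 2.3. If $k\ge m$, then $U^{[k]}=R^m$.

(ii) Sufficiency is Corollary 3.4. Conversely, let $\lambda\in\inf M(T)$. Since $\lambda>0$, we can apply (3.5) to $p=\lambda-\varepsilon e$ for all small $\varepsilon>0$. This gives $\lambda\notin F(X)+\operatorname{int}K+E$, which is (3.3). □

Consequently, when $F$ is bounded below, the gap vanishes for all schemes satisfying $(C_2^k)$, (B) and (LSC) if and only if $U^{[k]}=U$.

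## 4 Sharp Estimate of the Duality Gap

It remains to determine how far $U^{[k]}$ can be from $U$. The optimality of our answer rests on a rank inequality. Its proof uses the partition argument of Lovász [14]; see also [2] for related partitions of nonnegative matrices.

**Lemma 4.1.** *Let $q$ be a positive integer. Let $B$ be a nonnegative $n\times n$ matrix with zero diagonal and all row sums less than $q$. Then $\operatorname{rank}(I+B)\ge n/q$.*

*Proof.* We may assume $n\ge2$. Increase the off-diagonal entries of $B$ to obtain a matrix $\tilde B$ with zero diagonal, positive off-diagonal entries and all row sums equal to some $\sigma<q$. The stochastic matrix $\tilde B/\sigma$ is irreducible, so there is $\mu>0$ with $\mu^{\top}\tilde B=\sigma\mu^{\top}$. The symmetric weights

$$c_{ij}=\mu_i\tilde B_{ij}+\mu_j\tilde B_{ji}$$

satisfy $c_{ii}=0$ and $\sum_jc_{ij}=2\sigma\mu_i$.

Partition $\{1,\dots,n\}$ into $q$ possibly empty classes so that the total weight within classes is minimal. Moving one index cannot decrease this total. Hence the weight from $i$ to its own class is at most its weight to any other class, and so at most $2\sigma\mu_i/q$.

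Let $A$ be a largest class, so that $|A|\ge n/q$. For $0\ne x\in R^A$, the inequality $2|x_ix_j|\le x_i^2+x_j^2$ gives

$$\sum_{i,j\in A}\mu_i(I+B)_{ij}x_ix_j\ \ge\ \sum_{i\in A}\mu_ix_i^2-\frac12\sum_{i\in A}x_i^2\sum_{j\in A}c_{ij}\ \ge\ \Big(1-\frac\sigma q\Big)\sum_{i\in A}\mu_ix_i^2>0 .$$

Therefore the principal submatrix of $I+B$ indexed by $A$ is nonsingular. □

We can now prove the main result. The value $J=\infty$ means that nothing is assumed about the shape of $U$.

**Theorem 4.2.** *Let $0\le k<m$ and $J\in\{1,2,\dots,\infty\}$, and put*

$$\nu=\Big\lceil\frac{\min\{J,m\}}{m-k}\Big\rceil .$$

*(i) Assume $(C_2^k)$, (B) and (LSC). If $F(X)\subset b+K$ and $U$ is a union of at most $J$ convex upper sets, then*

$$U\subset D\subset b+\nu^{-1}(U-b). \tag{4.1}$$

*In particular, $\inf P=\sup P^*$ if $J+k\le m$.*

*(ii) For every such $m,k,J$, assertion (i) fails if $\nu$ is replaced by a smaller positive number.*

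*(iii) If instead $k\ge m$, then (4.1) fails in general for every finite factor, even when $J=1$.*

*Proof.* Put $d=m-k$ and translate so that $b=0$.

(i) By Theorem 3.1, it suffices to prove $U^{[k]}\subset\nu^{-1}U$.

Suppose first that $J\le m$. Divide the convex pieces of $U$ into at most $d$ groups, each with at most $\nu$ members. Let $Q_l$ be the closed convex hull of the union of the $l$th group. It is a convex upper set contained in $K$.

A point of the convex hull of a group is a convex combination of at most $\nu$ points of $U\subset K$. One coefficient is at least $1/\nu$, so the point lies in $a/\nu+K$ for some $a\in U$. Thus $Q_l\subset\nu^{-1}U$. By Lemma 2.3,

$$U^{[k]}\subset\Big(\bigcup_lQ_l\Big)^{[k]}=\bigcup_lQ_l\subset\nu^{-1}U .$$

Now suppose that $J>m$, so that $\nu=\lceil m/d\rceil$. Partition $\{1,\dots,m\}$ into $d$ nonempty blocks $I_1,\dots,I_d$ of size at most $\lceil m/d\rceil$. For $p>0$ define

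$$E_p=\Big\{u\in R^m:\ \sum_{i\in I_l}\frac{u_i}{p_i}=0,\ \ l=1,\dots,d\Big\}. \tag{4.2}$$

Then $E_p\in\mathcal E_k$. If $0\le a\le p+u$ with $u\in E_p$, then for $i\in I_l$ we have $a_i/p_i\le\sum_{j\in I_l}a_j/p_j\le|I_l|$. Hence

$$a\in K\cap(p+E_p-K)\quad\Longrightarrow\quad a\le\lceil m/d\rceil\,p. \tag{4.3}$$

Let $p_0\in U^{[k]}$. Then $p_0\in K^{[k]}=K$, so for $\varepsilon>0$ the point $p=p_0+\varepsilon e$ is positive and belongs to $U^{[k]}$. Thus some $a\in U$ lies in $p+E_p$. By (4.3), $\nu p\in U$. Letting $\varepsilon\to0$ gives $\nu p_0\in U$.

(ii) Let $n=\min\{J,m\}$, $F(X)=\{e_1,\dots,e_n\}$ and $c=e_1+\dots+e_n$. Then

$$U=\{v\in K:\ \max_{i\le n}v_i\ge1\}$$

is a union of $n$ convex upper sets, and $\theta c\in U$ only if $\theta\ge1$. It therefore suffices to find a scheme satisfying the hypotheses with $c/\nu\in D$. We use (3.4) if $k\ge1$, and $Z=\{0\}$ if $k=0$.

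If $\nu=1$, then $c\in U\subset D$. Let $\nu\ge2$, which implies $k\ge1$. By Theorem 3.5, $D=U^{[k]}$. Suppose that $c/\nu\notin U+E$ for some $E\in\mathcal E_k$.

Identify $R^n$ with $R^n\times\{0\}\subset R^m$, and put $E'=E\cap R^n$. The orthogonal complement $E'^\perp$ of $E'$ in $R^n$ has dimension at most $d$. Every point $x$ of the nonempty polyhedron $(c+E')\cap R^n_+$ satisfies $x_i<\nu$ for all $i$, since otherwise $x/\nu\in U\cap(c/\nu+E)$. Thus, for each $i\le n$, the linear program

$$\max\{x_i:\ x\in c+E',\ x\ge0\}$$

attains its optimal value, and this value is less than $\nu$. Linear programming duality provides

$$a^i\in E'^\perp,\qquad a^i\ge e_i,\qquad \langle a^i,c\rangle<\nu .$$

Divide $a^i$ by its $i$th coordinate, which is at least $1$. The resulting vectors are the rows of an $n\times n$ matrix $I+B$ of rank at most $d$. Here $B$ is nonnegative, has zero diagonal and has row sums less than $\nu-1$.

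Lemma 4.1 gives $d\ge n/(\nu-1)$. Hence the integer $\nu-1$ is at least $\lceil n/d\rceil=\nu$, a contradiction.

(iii) Take $F(X)=\{e\}$ and the scheme (3.4) with $b=0$. Then $D=K$ contains $0$, whereas no positive multiple of $U=e+K$ does. □

**Remark 4.3.** For $k\ge1$, the extremal map $\Phi$ in (ii) comes from an ordinary problem with linear data: minimize $a$ subject to $s=0$, where $(a,s)$ ranges over the compact set

$$\big(\{e_1,\dots,e_n\}\times\{|s|\le1\}\big)\cup\big(\{0\}\times\{|s|=1\}\big).$$

Estimate (4.3) applies, block by block, the argument behind the known $m$-approximation by weighted sums (see [1]). Part (ii) is related to the asymmetry of polytopes with few vertices, for which lower bounds were given by Gluskin and Litvak [10]. Lemma 4.1 supplies the integer rounding needed for the exact constant.

The factor in (4.1) with $J=\infty$ does not depend on the problem, so rescaling the objectives makes the error small. The use of rescaling to improve the shape of an efficient frontier is due to Li [13]. For $\beta>0$ put

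$$\eta_\beta(v)=(\exp(\beta v_1),\dots,\exp(\beta v_m)).$$

Form the set $D$ for the parameterization $\eta_\beta\circ\phi$, keeping $\rho$ and $\pi$ unchanged, and let $D_\beta$ be its preimage under $\eta_\beta$.

**Corollary 4.4.** *Let $k<m$. Assume $(C_2^k)$ and $\rho(\cdot,\bar y,\bar r)\le0$, and assume (LSC) with $\Phi$ in place of $G$. Then, without any lower bound on $\phi$,*

$$U\subset D_\beta\subset U-\frac1\beta\ln\Big\lceil\frac m{m-k}\Big\rceil\,e,\qquad\text{and hence}\qquad\bigcap_{\beta>0}D_\beta=U .$$

*For $k\ge m$ the last equality fails in general.*

*Proof.* The map $\eta_\beta$ is an order isomorphism and a homeomorphism from $R^m$ onto $\operatorname{int}K$. Therefore the new upper image $U'\subset K$ satisfies $U'\cap\operatorname{int}K=\eta_\beta(U)$.

The new map $G'(z)=\eta_\beta(\Phi(z))-\rho(z,\bar y,\bar r)$ has positive values, so it satisfies (B). It satisfies (LSC) trivially at points $p\notin\operatorname{int}K$. If $p=\eta_\beta(q)\notin U'$, then $q\notin U$. In this case $G'(z)\cap(p-K)\neq\emptyset$ implies $\Phi(z)\cap(q-K)\ne\emptyset$, so (LSC) holds at $p$ as well.

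Theorem 4.2 with $b=0$ and $J=\infty$ now shows that $U\subset D_\beta$, and that $q\in D_\beta$ implies

$$\eta_\beta\big(q+\beta^{-1}(\ln\nu)e\big)=\nu\,\eta_\beta(q)\in U' .$$

This is the second inclusion. The equality follows because $U$ is closed.

For $k\ge m$, the rescaled scheme (3.4) is again of the form (3.4). Theorem 3.5 then gives $D_\beta=b+K$ for every $\beta$. □

## 5 Sub-optimal Path

Cluster points of sub-optimal paths were studied under a valley condition in [4] and ([6], Theorem 4.1). We show that feasible primal points can still be recovered under $(C_2^k)$. Since our multipliers depend on the point of $H(0)$, we attach a target to each path.

**Definition 5.1.** *Let $\lambda\in H(0)$ and $E\in\mathcal E_k$, and let $S\in R^{m\times k}$ have range $E$. Let $t_j,r_j\to\infty$ and $0<\varepsilon_j\to0$. A sequence $(x_j,z_j)$ is a sub-optimal path with target $\lambda$ if there are $h_j\in\phi(x_j,z_j)$ such that*

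$$h_j-\rho(z_j,\bar y,r_j)-t_jS\pi(z_j)\le\lambda+\varepsilon_je .$$

Such a path always exists: by (2.1), one may take $z_j=0$.

**Theorem 5.1.** *Let $k<m$. Assume $(C_2^k)$ and (2.3), the latter also when $k=0$. Assume that $\rho(\cdot,\bar y,\bar r)$ is continuous at $0$ and that $\phi$ is closed at $(x,0)$ for every $x$. Let $(x_j,z_j)$ be a sub-optimal path with target $\lambda$. Then $z_j\to0$, and for every cluster point $x_0$ of $(x_j)$ there is*

$$h_0\in F(x_0)\cap(\lambda+E-K).$$

*Moreover:*

*(i) If $(\lambda+E)\cap\operatorname{int}U=\emptyset$, then $x_0\in\operatorname{Argmin}F$.*

*(ii) If $F(X)\subset K$, $\lambda>0$ and $E=E_\lambda$ is given by (4.2), then $h_0\le\lceil m/(m-k)\rceil\,\lambda$.*

*Proof.* Put $v_j=h_j-\rho(z_j,\bar y,\bar r)\in G(z_j)$ and $u_j=t_jS\pi(z_j)\in E$. By Lemma 2.4, $z_j\to0$ and $t_j|\pi(z_j)|$ is bounded. For large $j$,

$$-\gamma(1+|\pi(z_j)|)e\le v_j\le\lambda+\varepsilon_je+u_j .$$

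Hence $(u_j)$ and $(v_j)$ are bounded.

Pass to a subnet along which $x_j\to x_0$, $u_j\to u\in E$ and $v_j\to h_0$. Then $h_j\to h_0$ by continuity of $\rho(\cdot,\bar y,\bar r)$ at $0$. Closedness of $\phi$ gives $h_0\in F(x_0)$, and clearly $h_0\le\lambda+u$.

In case (i), $h_0\in\operatorname{int}U$ would imply $\lambda+u\in\operatorname{int}U$. Therefore $h_0\in\operatorname{bd}U=H(0)$. Assertion (ii) follows from (4.3). □
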